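# A FIRST-MOMENT PROOF OF TOTAL VARIATION CONVERGENCE FOR GENERALIZED SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that generalized splitting samples, in the limit, from a distribution conditional on an event of probability $p>0$. The levels and the splitting factor are fixed, and the Markov kernel at each level is only required to preserve the corresponding conditional distribution. The sampler pools the states returned by $n$ independent runs, starts over if there are none, and selects one uniformly. We show that the law of this state is at least $np/(np+1-p)$ times the target distribution, so the total variation error is at most $1/(np)$. This implies the convergence theorem of L'Ecuyer, Botev, and Kroese (2018), with a better rate. The proof consists of a recursion for expected counts and one application of Jensen's inequality, in a form borrowed from the analysis of particle Gibbs samplers. Two other one-sided arguments improve their exponential deviation bound and halve the $\mathcal O(1/n)$ bound of Botev and L'Ecuyer (2020). In a two-level example where $p\to0$ and $np$ has a finite positive limit, our main bound is asymptotically within a factor 4 of the true error.

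## 1 INTRODUCTION

We want to draw a random element $\mathbf Y$ from its distribution $\mathbb Q$ conditional on an event of small probability $p$. Such draws are needed, for instance, to study the configurations in which a reliable network fails, or the losses of a portfolio beyond a high threshold. Rejection sampling is exact, but it spends $1/p$ trials per draw on average.

The *generalized splitting* (GS) algorithm of Botev and Kroese (2012), a descendant of the method of Kahn and Harris (1951), approaches the event through a sequence of levels and returns a random number of dependent states. Let $\mathbb Q_n$ be the law of a state selected uniformly from the pooled output of $n$ independent runs. The main result of L'Ecuyer, Botev, and Kroese (2018), their Proposition 4, is that $\mathbb Q_n\to\mathbb Q$ in total variation. Their proof enlarges the splitting tree to include the discarded trajectories, finds the conditional law of each leaf, and sums over the leaves to obtain an unbiasedness identity. It then applies Hoeffding's inequality to the numerator and the denominator of a ratio, bounds the perturbed ratio on both sides, and integrates the resulting tail estimate. This gives the error bound $2\sqrt{2\pi}/(p\sqrt n)$. Starting from the same identity, Botev and L'Ecuyer (2020, Theorem 1) obtained a second-moment bound $c_1/n$ for the variant that pools $n$ nonempty runs.

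The proof given here needs no enlarged tree, concentration inequality, expansion of the ratio, or second moment. Since $\mathbb Q_n$ and $\mathbb Q$ both have mass one, it is enough to bound $\mathbb Q_n$ from below. The chance that a returned state is selected can only decrease if we pretend that its own run had the largest possible size. After this replacement, the numerator and the denominator are independent, and Jensen's inequality finishes the proof.

Both ingredients have a history. Our derivation of the unbiasedness identity is the usual mean recursion for a branching process (Harris 1963). The replacement followed by Jensen's inequality was used by Lindsten, Douc, and Moulines (2015) to minorize the particle Gibbs kernel, and Andrieu, Lee, and Vihola (2018) independently gave a closely related argument. Our contribution is to apply this device with a whole GS run in the role of one weighted particle, and to observe that nothing else is needed.

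Section 2 describes the sampler. The complete proof of the convergence theorem is in Sections 3.1 and 3.2. Sections 3.3 and 3.4, which that proof does not use, strengthen two other published bounds. Section 4 examines sharpness on an example, and Section 5 concludes.

## 2 THE GENERALIZED SPLITTING METHOD

Let $\mathbf Y$ have law $\pi$ on a measurable space. All sets and functions below are assumed measurable. Fix a real-valued importance function $S$, an integer splitting factor $s\ge2$, and levels $\gamma_1<\cdots<\gamma_\tau$. Put
$$B_t=\{\mathbf y:S(\mathbf y)>\gamma_t\},\qquad \pi_t=\pi(\,\cdot\cap B_t).$$
The rare set is $B=B_\tau$, its probability is $p=\pi(B)>0$, and the target is $\mathbb Q=\pi_\tau/p$.

For each $t<\tau$, let $\kappa_t$ be a Markov kernel on $B_t$ for which $\pi(\,\cdot\mid B_t)$ is stationary, that is,
$$\pi_t\kappa_t=\pi_t. \tag{1}$$
We make no assumption about densities, mixing, or the spacing of the levels.

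**Algorithm 1** One run of GS

1. Draw $\mathbf Y$ from $\pi$. Let $\mathscr Y_1=\{\mathbf Y\}$ if $\mathbf Y\in B_1$, and $\mathscr Y_1=\emptyset$ otherwise.
2. For $t=2,\dots,\tau$: from each state of $\mathscr Y_{t-1}$, simulate $s$ successive steps of $\kappa_{t-1}$, and let $\mathscr Y_t$ consist of all the newly generated states that lie in $B_t$.
3. Return $\mathscr Y_\tau$.

States are always counted with multiplicity. Write $M=|\mathscr Y_\tau|$ and $H(A)=|\mathscr Y_\tau\cap A|$ for $A\subseteq B$, and let $M_i$ and $H_i(A)$ be their values in $n$ independent runs. With the convention $0/0=0$, define
$$R_n(A)=\frac{H_1(A)+\cdots+H_n(A)}{M_1+\cdots+M_n},\qquad D=\{M_1+\cdots+M_n>0\}.$$

The sampler repeats the batch of $n$ runs until $D$ occurs. (Proposition 1 below implies $\mathbb P[D]>0$.) Let $\widehat{\mathbb Q}_n$ be the empirical distribution of the states in the accepted batch, so that $\widehat{\mathbb Q}_n[A]$ is distributed as $R_n(A)$ given $D$. A state selected uniformly from this batch has law $\mathbb Q_n$, where
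$$\mathbb Q_n[A]=\mathbb E[R_n(A)\mid D]=\frac{\mathbb E[R_n(A)]}{\mathbb P[D]}\ \ge\ \mathbb E[R_n(A)]. \tag{2}$$

## 3 PROPERTIES OF THE GS METHOD

We first compute the expected counts in one run, and then deduce the convergence theorem from them.

### 3.1 Expected Counts at Each Level

Let $\mu_t(A)=\mathbb E|\mathscr Y_t\cap A|$. By linearity and monotone convergence, $\mathbb E\sum_{\mathbf y\in\mathscr Y_t}h(\mathbf y)=\int h\,\mathrm d\mu_t$ for every $h\ge0$.

**Proposition 1** For $t=1,\dots,\tau$, we have $\mu_t=s^{t-1}\pi_t$.

*Proof.* Step 1 of the algorithm gives $\mu_1=\pi_1$. Suppose that $\mu_{t-1}=s^{t-2}\pi_{t-1}$. By (1), this measure is invariant under $\kappa_{t-1}$. The $j$th state generated from $\mathbf y\in\mathscr Y_{t-1}$ has conditional law $\kappa_{t-1}^j(\mathbf y,\cdot)$, so
$$\mu_t(A)=\sum_{j=1}^s\int\kappa_{t-1}^j(\mathbf y,A\cap B_t)\,\mu_{t-1}(\mathrm d\mathbf y)=s\,\mu_{t-1}(A\cap B_t)=s^{t-1}\pi_t(A).\qquad\square$$

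Put $K=s^{\tau-1}$. Each state has at most $s$ offspring, so a run returns at most $K$ states. Together with Proposition 1, this gives, for $A\subseteq B$,
$$0\le H(A)\le M\le K,\qquad m:=\mathbb E[M]=Kp,\qquad \mathbb E[H(A)]=m\,\mathbb Q[A]. \tag{3}$$

### 3.2 Sampling from the Conditional Distribution

The next proposition is our main result.

**Proposition 2** In the setting of Section 2, for all $n\ge1$ and $A\subseteq B$,
$$\mathbb Q_n[A]\ \ge\ \frac{np}{np+1-p}\,\mathbb Q[A]. \tag{4}$$
Consequently,
$$\sup_{A\subseteq B}\big|\mathbb Q_n[A]-\mathbb Q[A]\big|\ \le\ \frac{1-p}{np+1-p}\ \longrightarrow\ 0\qquad\text{as }n\to\infty. \tag{5}$$

*Proof.* We have
$$\mathbb Q_n[A]\ \ge\ n\,\mathbb E\!\left[\frac{H_1(A)}{M_1+M_2+\cdots+M_n}\right]\ \ge\ n\,\mathbb E\!\left[\frac{H_1(A)}{K+M_2+\cdots+M_n}\right]\ \ge\ \frac{n\,m\,\mathbb Q[A]}{K+(n-1)m}.$$
The first step is (2) with the symmetry of the runs, and the second is $M_1\le K$. The third uses the independence of the numerator and the denominator, Jensen's inequality for $x\mapsto1/x$, and (3). Substituting $m=Kp$ gives (4).

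Hence $\mathbb Q[A]-\mathbb Q_n[A]\le(1-p)/(np+1-p)$ for every $A\subseteq B$. Replacing $A$ by $B\setminus A$ changes the sign of the left side, which gives (5). $\square$

This proves Proposition 4 of L'Ecuyer, Botev, and Kroese (2018). It also recovers the estimate in their proof for all $n$ and $p$, because the bound in (5) is at most $1/(np)\le2\sqrt{2\pi}/(p\sqrt n)$.

### 3.3 Deviations of the Empirical Distribution

The original proof passes through a deviation bound for $\widehat{\mathbb Q}_n$, which is of interest in itself. It too has a one-sided proof. We use the following inequality of Hoeffding (1963, Theorem 2): if $\bar Z_n$ is the average of $n$ independent copies of a random variable $Z$ with values in an interval of length $K$, then $\mathbb P[\bar Z_n-\mathbb E Z\ge u]\le e^{-2nu^2/K^2}$ for all $u>0$.

**Proposition 3** For all $n\ge1$ and $x>0$,
$$\sup_{A\subseteq B}\mathbb P\Big[\big|\widehat{\mathbb Q}_n[A]-\mathbb Q[A]\big|>x\Big]\le2e^{-2np^2x^2}. \tag{6}$$

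*Proof.* Let $c=\mathbb Q[A]+x$. We bound the probability that $\widehat{\mathbb Q}_n[A]>c$, which is zero if $c\ge1$. If $c<1$, then by (3) the variable $Z=H(A)-cM$ lies in $[-cK,(1-c)K]$ and has mean $-mx$. Therefore
$$\mathbb P\big[\widehat{\mathbb Q}_n[A]>c\big]\le\mathbb P[\bar Z_n\ge0\mid D]\le\mathbb P[\bar Z_n\ge0]\le e^{-2nm^2x^2/K^2}=e^{-2np^2x^2}.$$
The second inequality holds because $\bar Z_n=0$ whenever $D$ fails. The same bound for $B\setminus A$ controls the lower deviation. $\square$

With $x=2\varepsilon/p$, the right side of (6) is $2e^{-8n\varepsilon^2}$. This improves the bound $4e^{-2n\varepsilon^2}$ in Proposition 3 of L'Ecuyer, Botev, and Kroese (2018).

### 3.4 Discussion on the Bounds

Inequality (4) says more than (5). It guarantees that no part of the rare set, however unlikely under $\mathbb Q$, loses more than a fraction $1/(np)$ of its probability. However, both inequalities ignore the quality of the kernels, and they are informative only when $np$ is not small.

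A bound that reflects this quality is given by Botev and L'Ecuyer (2020, Theorem 1). They repeat each individual run until it is nonempty, and bound the total variation error by $c_1/n$, where
$$c_1=\frac{\operatorname{Var}[M]+\sqrt{\operatorname{Var}[M]\,\mathbb E[M^2]}}{m^2}$$
and $M$ and $m=\mathbb E[M]$ now refer to a nonempty run. Bias bounds of this type come from expanding a ratio about its means; see also Agapiou et al. (2017, Theorem 2.1). Here, estimating the contributions of both terms in
$$\frac1x=\frac{2m-x}{m^2}+\frac{(x-m)^2}{m^2x},\qquad x>0, \tag{7}$$
yields the two summands of $c_1$. Since we only need a lower bound on $\mathbb Q_n$, we can drop the second term.

**Proposition 4** For the sampler of Section 2, and also for the variant with $n$ nonempty runs (each with its own $M$ and $m$),
$$\sup_{A\subseteq B}\big|\mathbb Q_n[A]-\mathbb Q[A]\big|\le\frac{\mathbb E[M(M-m)^+]}{nm^2}\le\frac{c_1}{2n}. \tag{8}$$

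*Proof.* The identity $\mathbb E[H(A)]=m\mathbb Q[A]$ holds for both samplers, since conditioning a run to be nonempty divides both sides by the same probability. Let $\bar H_n$ and $\bar M_n$ be the averages of the $H_i(A)$ and the $M_i$. By (7), $R_n(A)\ge\bar H_n(2m-\bar M_n)/m^2$, both sides being zero if $\bar M_n=0$. Taking expectations and using (2) and the independence of the runs, we get
$$\mathbb Q[A]-\mathbb Q_n[A]\le\frac{\operatorname{Cov}[\bar H_n,\bar M_n]}{m^2}=\frac{\mathbb E[H(A)(M-m)]}{nm^2}\le\frac{\mathbb E[M(M-m)^+]}{nm^2}.$$
Passing to complements gives the first inequality in (8). The second follows from
$$2\,\mathbb E[M(M-m)^+]=\operatorname{Var}[M]+\mathbb E\big[M\,|M-m|\big]$$
and the Cauchy–Schwarz inequality. $\square$

## 4 A BIVARIATE UNIFORM EXAMPLE

We now show that the dependence of (5) on $np$ is not an artifact of the short proof. We use the one-way resampling example that L'Ecuyer, Botev, and Kroese (2018) studied by simulation.

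Take $\mathbf Y$ uniform on $[0,1]^2$, $S(y_1,y_2)=\max(y_1,y_2)$, $\tau=2$, and $\gamma_t=\sqrt{1-s^{-t}}$, so that $p=s^{-2}$. The kernel $\kappa_1$ leaves $y_2$ unchanged. It redraws $y_1$ uniformly on $(0,1)$ if $y_2>\gamma_1$, and uniformly on $(\gamma_1,1)$ otherwise. We let $s\to\infty$ with $np\to\lambda\in(0,\infty)$. The bound in (5) then tends to $1/(1+\lambda)$.

**Proposition 5** In this example and this limit,
$$\liminf_{s\to\infty}\ \sup_{A\subseteq B}\big|\mathbb Q_n[A]-\mathbb Q[A]\big|\ \ge\ \frac1{4(1+\lambda)}.$$

*Proof.* Let $A=\{y_2>\gamma_2\}$ and $a=\lambda/2$. Then $\mathbb Q[A]=1/(1+\gamma_2)\to1/2$. A run that starts in $A$ returns $s$ states, all in $A$, and no other run returns a state in $A$. The number $N_s$ of runs starting in $A$ is binomial with mean $np\,\mathbb Q[A]\to a$, so it converges in law to a Poisson variable $N$ with mean $a$.

Let $G=H(B\setminus A)$. Given the initial state, $G$ is either zero or binomial with $s$ trials and success probability at most
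$$\frac{1-\gamma_2}{1-\gamma_1}=\frac{1+\gamma_1}{s(1+\gamma_2)}\le\frac1s.$$
Thus $\mathbb E[G^2]\le2\,\mathbb E[G]$, and the total $V_s$ of $G$ over the $n$ runs satisfies $\operatorname{Var}[V_s]\le2\,\mathbb E[V_s]$. By (3), $\mathbb E[V_s]/s=np(1-\mathbb Q[A])\to a$. It follows that $V_s/s\to a$ in probability, and in particular $\mathbb P[D]\to1$.

By Slutsky's theorem, the bounded variable $R_n(A)=N_s/(N_s+V_s/s)$ converges in law to $N/(N+a)$. Using $\mathbb E[N-a]=0$ and then the Cauchy–Schwarz inequality, we obtain
$$\mathbb Q[A]-\mathbb Q_n[A]\ \to\ \mathbb E\!\left[\frac{a-N}{2(N+a)}\right]=\frac1{4a}\,\mathbb E\!\left[\frac{(N-a)^2}{N+a}\right]\ge\frac{\big(\mathbb E[(N-a)^2]\big)^2}{4a\,\mathbb E[(N-a)^2(N+a)]}.$$
The second and third central moments of $N$ both equal $a$, so the last expression is $a^2/\big(4a(a+2a^2)\big)=1/\big(4(1+\lambda)\big)$. $\square$

## 5 CONCLUSION

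For GS with fixed levels and kernels that preserve the conditional distributions, convergence in total variation follows from two facts about a single run: its expected counts are proportional to the target, and its size is bounded. Jensen's inequality turns these facts into an error bound of $1/(np)$. The example shows that a bound depending only on $n$ and $p$ cannot improve on (5) by more than a factor 4 when $p\to0$ and $np$ has a finite positive limit. Substantially better guarantees require further information about the algorithm, such as the moment in (8).

## REFERENCES

Agapiou, S., O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. 2017. "Importance Sampling: Intrinsic Dimension and Computational Cost". *Statistical Science* 32(3):405–431.

Andrieu, C., A. Lee, and M. Vihola. 2018. "Uniform Ergodicity of the Iterated Conditional SMC and Geometric Ergodicity of Particle Gibbs Samplers". *Bernoulli* 24(2):842–872. arXiv:1312.6432.

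Botev, Z. I., and D. P. Kroese. 2012. "Efficient Monte Carlo Simulation via the Generalized Splitting Method". *Statistics and Computing* 22(1):1–16.

Botev, Z. I., and P. L'Ecuyer. 2020. "Sampling Conditionally on a Rare Event via Generalized Splitting". *INFORMS Journal on Computing* 32(4):986–995. arXiv:1909.03566.

Harris, T. E. 1963. *The Theory of Branching Processes*. Berlin: Springer-Verlag.

Hoeffding, W. 1963. "Probability Inequalities for Sums of Bounded Random Variables". *Journal of the American Statistical Association* 58:13–30.

Kahn, H., and T. E. Harris. 1951. "Estimation of Particle Transmission by Random Sampling". *National Bureau of Standards Applied Mathematics Series* 12:27–30.

L'Ecuyer, P., Z. I. Botev, and D. P. Kroese. 2018. "On a Generalized Splitting Method for Sampling from a Conditional Distribution". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. IEEE. doi:10.1109/WSC.2018.8632422.

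Lindsten, F., R. Douc, and E. Moulines. 2015. "Uniform Ergodicity of the Particle Gibbs Sampler". *Scandinavian Journal of Statistics* 42(3):775–797. arXiv:1401.0683.
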